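# Non-clairvoyant Speed Scaling for Weighted Flow Time by Direct Charging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the competitiveness of WLAPS, the non-clairvoyant algorithm of Chan, Lam and Lee (ESA 2010) for minimizing weighted flow time plus energy on one processor. For the power function $P(s)=s^\alpha$ with $\alpha>1$, the ratio is $8\alpha^2$ when the speed is unbounded. It is $\max(8\alpha^2,8(1+\frac1\epsilon)^2)$ when the maximum speed is $T$ and WLAPS may run at up to $(1+\epsilon)T$. For any continuous, strictly increasing, convex $P$ with $P(0)=0$, the ratio is $8(1+\frac1\epsilon)^2$ on a processor with $(1+\epsilon)$-speedup, which halves the original bound. All three results follow from one charging argument, which uses no potential function, dual program, job prices or auxiliary schedule. For $P(s)=s^\alpha$ with unbounded speed, a different choice of the algorithm's parameter gives the ratio $O(\alpha^2/\log^2\alpha)$.

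## 1 Introduction

A processor with *dynamic speed scaling* lets the operating system save energy by slowing down, at the cost of longer waiting times. In the model of Yao, Demers and Shenker [14], running at speed $s$ requires power $s^\alpha$ for a constant $\alpha>1$. A scheduler must then decide both which jobs to run and how fast to run them.

**Flow and energy.** The flow time of a job is the time from its release to its completion. Albers and Fujiwara [1] proposed minimizing total flow time plus energy. For schedulers that learn job sizes at release, Bansal, Pruhs and Stein [4] treated weighted jobs, and Bansal, Chan and Pruhs [3] treated general power functions.

**Non-clairvoyant scheduling for flow plus energy.** A non-clairvoyant scheduler learns the size of a job only by completing it. For unit weights and power $s^\alpha$, Chan et al. [5] showed that LAPS [8] with speed scaling is $O(\alpha^3)$-competitive, and this was later improved to $O(\alpha^2/\log\alpha)$ [6]. It was also shown in [5] that, without resource augmentation, some power functions admit no constant-competitive deterministic algorithm.

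Chan, Lam and Lee [7] introduced WLAPS for weighted jobs and proved the bounds in the middle column of Table 1. Their proof uses a potential function that measures how far each job lags behind the offline schedule, with different coefficients in each of three settings. For general power functions it compares WLAPS only with offline schedules that follow a prescribed speed rule. A further algorithm, LLB, with its own potential function, removes this restriction and loses a factor of 2.

**Other methods of analysis.** With $(1+\epsilon)$-speedup, Moseley [13] obtained the ratio $O(1/\epsilon^3)$ through broadcast scheduling. Im, Kulkarni, Munagala and Pruhs [11] obtained $O(1/\epsilon^2)$ with speedup, and $O(\alpha^2)$ for power $s^\alpha$, even on unrelated machines. They analyze a different algorithm by dual fitting, in the style of [2].

The closest work is the recent framework of Jäger, Lindermayr and Zondervan [12], which is stated for fixed speeds and has no energy term. It gives a short analysis of weighted LAPS. Each job has a price, namely the weight of the active jobs released no later than it. One shows that prices never rise, and that the capped payments of the jobs recover enough of the flow time.

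**Our contribution.** We prove all the guarantees of [7] for WLAPS, with the same algorithm and parameters, by one direct argument (Lemma 2). The power model enters through a single inequality, which takes a few lines to check in each model. Since the comparison is with an arbitrary schedule, LLB and its factor of 2 disappear. The clairvoyant results on LLB in [7] are a separate matter, and we neither use nor reprove them.

**Table 1.** Competitive ratios of WLAPS for weighted flow plus energy. Corollary 1 improves the dependence on $\alpha$ in the first two rows by changing the parameter of WLAPS.

| Setting | Ratio in [7] | Ratio proved here |
|---|---|---|
| $P(s)=s^\alpha$, unbounded speed | $8\alpha^2$ | $8\alpha^2$ |
| $P(s)=s^\alpha$, maximum speed relaxed from $T$ to $(1+\epsilon)T$ | $\max(8\alpha^2,8(1+\frac1\epsilon)^2)$ | $\max(8\alpha^2,8(1+\frac1\epsilon)^2)$ |
| Convex $P$ as in Section 2, $(1+\epsilon)$-speedup | $16(1+\frac1\epsilon)^2$ | $8(1+\frac1\epsilon)^2$ |

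**Relation to earlier proofs.** Several ingredients are not new. We cut the charge of a job at a point in time, bound the first part by its waiting cost, and bound the second by its size times a cost per unit of work. This pattern appears in [9, 11, 12], and [12] also averages over the times at which the optimum processes the job. Lemma 1 rests on the fact that also makes the coefficients of [7] and the prices of [12] monotone. Convexity estimates like our inequality (1) are standard in speed scaling [3, 5, 7, 10].

The simplification comes from two choices. First, we distribute the algorithm's flow time itself according to processor shares. The charges then sum to the flow time exactly, so there are no prices to define and no income to estimate. Second, we apply the convexity estimate at the time when the *online* algorithm does the work. Only the total active weight has to be compared across times, and no cost per unit of work has to be monotone.

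## 2 Definitions and Notations

An instance is a finite set of jobs for one processor. Job $j$ has release time $r(j)\ge 0$, weight $w(j)>0$ and size $p(j)>0$. It is *active* from its release until its completion. Preemption is free, and the processor may be shared: a job holding a fraction $y$ of a processor of speed $s$ is processed at rate $ys$. An ordinary processor runs at any finite speed $s\le T$ using power $P(s)$, where $0<T\le\infty$.

**Traditional power model.** Here $P(s)=s^\alpha$ with $\alpha>1$. If $T$ is finite, the online algorithm may use speeds up to $(1+\epsilon)T$, with the same formula for the power.

**Arbitrary power model.** Here $P$ is continuous, strictly increasing and convex, with $P(0)=0$. This includes the class considered in [7], where strict convexity and differentiability are also assumed. The online algorithm has a *$(1+\epsilon)$-speedup processor*, which attains speed $(1+\epsilon)s$ with power $P(s)$ for each $s\le T$. We write $Q=P^{-1}$, and read $\min(Q(x),T)$ as $T$ when $T$ is finite and $x>P(T)$.

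**Flow and energy.** The weighted flow $F$ of a schedule is the sum over jobs of weight times flow time. Equivalently, it is the integral of the total weight of the active jobs. The energy $E$ is the integral of the power, and the cost is $G=F+E$.

The subscript $\mathrm a$ refers to WLAPS. The subscript $\mathrm o$ refers to an arbitrary schedule O of finite cost on an ordinary processor. Thus $s_{\mathrm a}(t)$ and $s_{\mathrm o}(t)$ are the two speeds, and $w_{\mathrm a}(t)$ is the active weight of WLAPS. WLAPS is *$c$-competitive* if $G_{\mathrm a}\le c\,G_{\mathrm o}$ for every instance and every O.

**Overview of analysis.** WLAPS incurs weighted flow at rate $w_{\mathrm a}(t)$, and we charge this to the jobs it is running. While O has not finished a job, the job's charge is covered by its flow time in O. The remaining charges are covered by the energy of O and a fraction less than one of $F_{\mathrm a}$ itself.

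## 3 Non-clairvoyant Speed Scaling

The algorithm of [7] has a parameter $\beta\in(0,1]$ and a speed rule $s(\cdot)$, both specified in Sections 3.1 and 3.2.

> **WLAPS.** At time $t$, list the active jobs as $j_1,\dots,j_n$ by increasing release time, with ties broken by job id. Take the largest $\tau$ for which $j_\tau,\dots,j_n$ weigh at least $\beta w_{\mathrm a}(t)$ in total. Each $j_i$ with $i>\tau$ gets the fraction $w(j_i)/(\beta w_{\mathrm a}(t))$ of the processor, and $j_\tau$ gets the rest. The speed is $s_{\mathrm a}(t)=s(w_{\mathrm a}(t))$. With no active job, the processor idles.

**Framework of analysis.** Let $y_j(t)$ and $z_j(t)$ be the fractions of the processor that WLAPS and O give to job $j$ at time $t$. By the choice of $\tau$, every job, including $j_\tau$, satisfies $w_{\mathrm a}(t)y_j(t)\le w(j)/\beta$. We need one more property of the job selection.

**Lemma 1.** *If WLAPS runs job $j$ at time $u$, then $w_{\mathrm a}(t)\ge(1-\beta)w_{\mathrm a}(u)$ for all $t\in[r(j),u]$.*

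*Proof.* At time $u$, the jobs $j_1,\dots,j_\tau$ weigh more than $(1-\beta)w_{\mathrm a}(u)$, because $\tau$ is maximal. They were all released by time $r(j)$, so they are active throughout $[r(j),u]$. □

**Lemma 2.** *Suppose that at every active weight $x>0$, WLAPS has speed $s(x)>0$ and uses power at most $x$, and that*

$$\frac{x}{s(x)}\,v\;\le\;(1-2\beta)\,x+P(v)\qquad\text{for every speed } 0\le v\le T. \tag{1}$$

*Then WLAPS is $2/\beta^2$-competitive.*

*Proof.* The active weight takes finitely many values, and the speed is positive whenever a job is active. So WLAPS completes all jobs and $F_{\mathrm a}$ is finite. Since the shares $y_j(t)$ sum to 1 whenever $w_{\mathrm a}(t)>0$,

$$F_{\mathrm a}=\sum_j\int_{r(j)}^\infty w_{\mathrm a}(t)\,y_j(t)\,\mathrm dt .$$

Fix a job $j$, and cut its integral at the time $C(j)$ when O completes it. As $w_{\mathrm a}y_j\le w(j)/\beta$, the part before $C(j)$ is at most $w(j)(C(j)-r(j))/\beta$. These parts sum to at most $F_{\mathrm o}/\beta$.

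The part after $C(j)$ is zero unless WLAPS runs $j$ at some time $u\ge C(j)$. Among such times, choose $u$ to maximize $w_{\mathrm a}(u)/s_{\mathrm a}(u)$, the flow incurred per unit of work. WLAPS does at most $p(j)$ work on $j$ after $C(j)$, and O does exactly $p(j)$ work on $j$ during $[r(j),C(j)]$. Hence

$$\begin{aligned}
\int_{C(j)}^\infty w_{\mathrm a}(t)\,y_j(t)\,\mathrm dt
&\le \frac{w_{\mathrm a}(u)}{s_{\mathrm a}(u)}\,p(j)
=\int_{r(j)}^{C(j)}\frac{w_{\mathrm a}(u)}{s_{\mathrm a}(u)}\,s_{\mathrm o}(t)\,z_j(t)\,\mathrm dt\\
&\le\int_{r(j)}^{C(j)}\Big((1-2\beta)\,w_{\mathrm a}(u)+P(s_{\mathrm o}(t))\Big)z_j(t)\,\mathrm dt\\
&\le\int_{r(j)}^{C(j)}\Big((1-\beta)\,w_{\mathrm a}(t)+P(s_{\mathrm o}(t))\Big)z_j(t)\,\mathrm dt .
\end{aligned}$$

The second line is (1) with $x=w_{\mathrm a}(u)$ and $v=s_{\mathrm o}(t)$. The third uses $1-2\beta\le(1-\beta)^2$ and Lemma 1. Since $\sum_j z_j(t)\le1$, these parts sum to at most $(1-\beta)F_{\mathrm a}+E_{\mathrm o}$.

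Together, $F_{\mathrm a}\le F_{\mathrm o}/\beta+(1-\beta)F_{\mathrm a}+E_{\mathrm o}$, so $F_{\mathrm a}\le G_{\mathrm o}/\beta^2$. The bound on the power gives $E_{\mathrm a}\le F_{\mathrm a}$, and therefore $G_{\mathrm a}\le 2G_{\mathrm o}/\beta^2$. □

In both power models below, the speed at active weight $x>0$ is positive and the power is at most $x$ by definition. Only (1) remains to be checked.

### 3.1 Traditional Power Model

As in [7], the speed rule is $s(x)=x^{1/\alpha}$ if $T=\infty$, and $s(x)=\min(x^{1/\alpha},(1+\epsilon)T)$ otherwise.

**Theorem 1.** *Let $P(s)=s^\alpha$ with $\alpha>1$.*

(i) *If $T=\infty$, then WLAPS with $\beta=\frac1{2\alpha}$ is $8\alpha^2$-competitive for weighted flow plus energy.*

(ii) *If $T<\infty$ and $\epsilon>0$, then WLAPS with $\beta=\min(\frac1{2\alpha},\frac{\epsilon}{2+2\epsilon})$ and maximum speed $(1+\epsilon)T$ is $\max(8\alpha^2,8(1+\frac1\epsilon)^2)$-competitive.*

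*Proof.* If $s(x)=x^{1/\alpha}$, Young's inequality[^1] gives

$$\frac{x}{s(x)}\,v=x^{1-1/\alpha}\,v\le\Big(1-\frac1\alpha\Big)x+\frac{v^\alpha}{\alpha}\le(1-2\beta)x+P(v).$$

Otherwise we are in case (ii) and $s(x)=(1+\epsilon)T$, so $v/s(x)\le\frac1{1+\epsilon}\le1-2\beta$. In both cases (1) holds, and Lemma 2 gives the stated ratios. □

[^1]: For $a,b\ge0$ and $\alpha>1$, we have $ab\le(1-\frac1\alpha)\,a^{\alpha/(\alpha-1)}+\frac1\alpha\,b^\alpha$.

This calculation uses only a $1/\alpha$ fraction of the term $P(v)$. Using all of it allows a larger $\beta$.

**Corollary 1.** *Let $\bar\alpha=\frac{\alpha+\ln\alpha}{1+\ln\alpha}$. With the same power function and speed rule, Theorem 1 remains true when $\bar\alpha$ replaces $\alpha$ in $\beta$ and in the ratios. In particular, for $T=\infty$, WLAPS with $\beta=\frac1{2\bar\alpha}$ is $O(\alpha^2/\log^2\alpha)$-competitive as $\alpha\to\infty$.*

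*Proof.* Apply Young's inequality with $a=\alpha^{-1/\alpha}x^{1-1/\alpha}$ and $b=\alpha^{1/\alpha}v$. Since $\alpha^{1/(\alpha-1)}\ge e^{(\ln\alpha)/\alpha}\ge1+\frac{\ln\alpha}{\alpha}$, we get

$$x^{1-1/\alpha}v\le\frac{1-1/\alpha}{\alpha^{1/(\alpha-1)}}\,x+v^\alpha\le\frac{\alpha-1}{\alpha+\ln\alpha}\,x+v^\alpha=\Big(1-\frac1{\bar\alpha}\Big)x+P(v).$$

The rest of the proof of Theorem 1 is unchanged. □

### 3.2 Arbitrary Power Model

As in [7], the speed rule is $s(x)=(1+\epsilon)q$, where $q=\min(Q(x),T)$. On the speedup processor it uses power $P(q)\le x$.

**Theorem 2.** *Let $P$ be continuous, strictly increasing and convex with $P(0)=0$, and let $T$ be finite or infinite. For every $\epsilon>0$, WLAPS with $\beta=\frac{\epsilon}{2+2\epsilon}$ on a $(1+\epsilon)$-speedup processor is $8(1+\frac1\epsilon)^2$-competitive for weighted flow plus energy.*

*Proof.* If $v\le q$, then $v/s(x)\le\frac1{1+\epsilon}=1-2\beta$. If $v>q$, then $q<T$ and so $x=P(q)$. Convexity and $P(0)=0$ then give

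$$\frac{x}{s(x)}\,v\le\frac{P(q)}{q}\,v\le P(v).$$

In both cases (1) holds, and Lemma 2 applies with $2/\beta^2=8(1+\frac1\epsilon)^2$. □

Because O is unrestricted, Theorem 2 implies both Theorem 2 of [7], which has this ratio against a restricted offline algorithm, and Corollary 1 of [7], which has twice this ratio against the optimum.

## References

1. Albers, S., Fujiwara, H.: Energy-efficient algorithms for flow time minimization. ACM Transactions on Algorithms 3(4), 49 (2007)
2. Anand, S., Garg, N., Kumar, A.: Resource augmentation for weighted flow-time explained by dual fitting. In: Proc. SODA (2012)
3. Bansal, N., Chan, H.L., Pruhs, K.: Speed scaling with an arbitrary power function. In: Proc. SODA, pp. 693–701 (2009)
4. Bansal, N., Pruhs, K., Stein, C.: Speed scaling for weighted flow time. SIAM Journal on Computing 39(4), 1294–1308 (2009)
5. Chan, H.L., Edmonds, J., Lam, T.W., Lee, L.K., Marchetti-Spaccamela, A., Pruhs, K.: Nonclairvoyant speed scaling for flow and energy. In: Proc. STACS, pp. 255–264 (2009)
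6. Chan, H.L., Edmonds, J., Pruhs, K.: Speed scaling of processes with arbitrary speedup curves on a multiprocessor. In: Proc. SPAA, pp. 1–10 (2009)
7. Chan, S.H., Lam, T.W., Lee, L.K.: Non-clairvoyant speed scaling for weighted flow time. In: Proc. ESA, Part I. LNCS, vol. 6346, pp. 23–35 (2010)
8. Edmonds, J., Pruhs, K.: Scalably scheduling processes with arbitrary speedup curves. ACM Transactions on Algorithms 8(3), 28 (2012)
9. Garg, N., Gupta, A., Kumar, A., Singla, S.: Non-clairvoyant precedence constrained scheduling. In: Proc. ICALP (2019)
10. Gupta, A., Krishnaswamy, R., Pruhs, K.: Scalably scheduling power-heterogeneous processors. In: Proc. ICALP (2010). arXiv:1105.3748
11. Im, S., Kulkarni, J., Munagala, K., Pruhs, K.: SelfishMigrate: A scalable algorithm for non-clairvoyantly scheduling heterogeneous processors. In: Proc. FOCS (2014). arXiv:1404.1943
12. Jäger, S., Lindermayr, A., Zondervan, B.: Nonclairvoyant polytope scheduling via monotone prices. arXiv:2612.44681
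13. Moseley, B.: Scheduling to minimize energy and flow time in broadcast scheduling. arXiv:1007.3747 (2010)
14. Yao, F., Demers, A., Shenker, S.: A scheduling model for reduced CPU energy. In: Proc. FOCS, pp. 374–382 (1995)
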